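\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{cond}{Condition}
\newtheorem{lm}{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\V}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{A short proof of block-diagonal covariance recovery and application to the Shapley effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Broto, Bachoc, Clouvel and Martinez: in high dimension, a penalized likelihood recovers the block-diagonal structure of a Gaussian covariance matrix with probability tending to one. The proof consists in splitting one group or merging two groups. Its only probabilistic estimate is a moment of a beta distribution, and it needs no control of empirical eigenvalues. It yields an explicit finite-sample bound, valid for every positive definite covariance matrix. We then deduce the optimal rate for the covariance estimator. Finally, we obtain the parametric rate for the Shapley effects in the Gaussian linear model, without the logarithmic factor of the original result.
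\end{abstract}

\section{Introduction}

Global sensitivity analysis asks how much of the variance of an output is due to each of the inputs $X_1,\dots,X_p$. The Shapley effects \cite{owen} give an answer that remains meaningful when the inputs are dependent. For a linear model with Gaussian inputs, they have a closed form \cite{owenprieur}, but it involves $2^p$ conditional variances. The computation becomes feasible when the inputs fall into small independent groups \cite{groups}. This leads to the problem of finding these groups, that is, the block-diagonal structure of the covariance matrix, from a sample of size $n$.\bigskip

For this problem, \cite{devijver} selects, by penalized likelihood, one of the partitions obtained by thresholding empirical correlations, and bounds the Hellinger risk. Exact recovery is established by Broto, Bachoc, Clouvel and Martinez in \cite{BBCM}. Their main theorem states that, when $p/n\to y\in\,]0,1[$, the true partition minimizes a penalized likelihood among all the partitions, with probability tending to one, and that three cheaper estimators also find it. Their rates for the covariance matrix and for the Shapley effects rest on this theorem.

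The proof in \cite{BBCM}, which is the only one we know of, goes through eight lemmas. It uses the limits of the extreme eigenvalues of Wishart matrices \cite{silverstein}, a monotonicity property of eigenvalues along a segment of matrices, a second-order expansion of the log-determinant with Kronecker products, and Bernstein's inequality.\bigskip

Here, we prove the same theorem without these four tools. Merging two groups changes the criterion by an explicit amount, given by Wilks' statistic for the independence of the two groups. The Gram--Schmidt formula for this statistic shows that it is small if the groups are independent, and that it dominates every squared empirical correlation between them. Hence a partition that joins independent sets of variables is improved by a split, and a partition strictly finer than the true one is improved by a merge.

The ingredients have a long history. The null distribution of the statistic goes back to Wilks \cite{wilks} (see \cite[Chapters 8 and 9]{anderson}), and its tails are bounded in \cite{porteous}. We reprove the little that we need. Apart from \cite{BBCM}, the closest work is that of Foygel and Drton \cite{foygel}, who combine products of beta variables with a union bound to exclude graphical models that are too large. Their consistency theorem requires $p\log p=o(n)$, and treats the other wrong models by a Taylor expansion. The effect of a merge on a penalized likelihood is used for hierarchical clustering in \cite{marrelec}, and arguing by local moves is familiar in structure learning \cite{chickering}. Our contribution is to show that these elementary ideas suffice for the theorem of \cite{BBCM}, where $p$ is proportional to $n$ and all the partitions compete.\bigskip

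The plan is the following. Section \ref{section_cov} states the recovery theorem, its finite-sample form and its consequence for the covariance matrix. Section \ref{section_shap} deals with the Shapley effects, and Section \ref{section_conclu} concludes. The appendix contains the proofs, which use no result of \cite{BBCM}.

\section{Estimation of block-diagonal covariance matrices}\label{section_cov}

\subsection{Problem and notation}

The model and the estimators are those of \cite{BBCM}. Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma=(\sigma_{ij})$ is positive definite of size $p<n$. With $\overline X$ the sample mean, let
$$
S=(s_{ij}):=\frac1n\sum_{l=1}^n (X^{(l)}-\overline X)(X^{(l)}-\overline X)^T .
$$
The correlation matrices associated with $\Sigma$ and $S$ are denoted by $C$ and $\widehat C$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{\max}$ for the largest absolute value of an entry.

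Let $\mathcal P_p$ be the set of partitions of $[1:p]:=\{1,\dots,p\}$. The elements of a partition are called groups. We write $B\le B'$ if each group of $B$ lies in a group of $B'$, and $B<B'$ if moreover $B\neq B'$. Let $\Gamma$ be a $p\times p$ matrix. For sets $I,J\subset[1:p]$, $\Gamma_{I,J}$ is the submatrix with rows $I$ and columns $J$, and $\Gamma_I:=\Gamma_{I,I}$. For a partition $B$, $\Gamma_B$ is the $p\times p$ matrix obtained by setting to zero the entries whose indices lie in different groups. The target is the finest partition $B^*$ such that $\Sigma_{B^*}=\Sigma$.

For a penalization coefficient $\kappa>0$, and with $\tau:=p\kappa$, the criterion is
\begin{align*}
\Psi(B)&:=\frac1p\left(\log\det S_B+\Tr(S_B^{-1}S)\right)+\kappa\sum_{A\in B}|A|^2\\
&\phantom{:}=1+\frac1p\sum_{A\in B}\left(\log\det S_A+\tau|A|^2\right).
\end{align*}
Thus, if $B'$ is obtained from $B$ by merging two groups $I$ and $J$, then
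\begin{equation}\label{eq_merge}
p\left(\Psi(B')-\Psi(B)\right)=2\tau|I||J|-G(I,J),
\quad
G(I,J):=\log\frac{\det S_I\,\det S_J}{\det S_{I\cup J}} .
\end{equation}

For $\lambda\geq 0$, let $B_\lambda$ be the partition into connected components of the graph that joins $i$ and $j$ when $|\widehat C_{ij}|>\lambda$. The four estimators of $B^*$ are the following, ties being broken arbitrarily:
\begin{itemize}
\item $\widehat B_{tot}$ minimizes $\Psi$ over $\mathcal P_p$;
\item $\widehat B_{\widehat C}$ minimizes $\Psi$ over the $B_\lambda$ with $\lambda\in\{|\widehat C_{ij}|,\ i<j\}$;
\item $\widehat B_\lambda:=B_{n^{-1/3}}$;
\item $\widehat B_s$ minimizes $\Psi$ over $B_{s/p},B_{(s+1)/p},\dots,B_1$, where $s$ is the least integer for which no group of $B_{s/p}$ has more than $m$ elements, with $m$ as in Condition \ref{cond3} below.
\end{itemize}

\subsection{Convergence in high dimension}

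\subsubsection{Assumptions}

We let $n\to+\infty$, with $p$ and $\Sigma$ depending on $n$, and we take $\kappa=1/(pn^\delta)$, that is $\tau=n^{-\delta}$, for a fixed $\delta$. The conditions of \cite{BBCM} are as follows. Their constants do not depend on $n$.

\begin{cond}\label{cond1}
The ratio $p/n$ has a limit $y\in\,]0,1[$.
\end{cond}
\begin{cond}\label{cond2}
The spectrum of $\Sigma$ lies in $[\lambda_{\inf},\lambda_{\sup}]\subset\,]0,+\infty[$.
\end{cond}
\begin{cond}\label{cond3}
No group of $B^*$ has more than $m$ elements.
\end{cond}
\begin{cond}\label{cond4}
For some $a>0$, every $B<B^*$ satisfies $\|\Sigma_B-\Sigma\|_{\max}\ge an^{-1/4}$.
\end{cond}

\subsubsection{Convergence of $\widehat B$}

We begin with a statement for fixed $n$, $p$ and $\Sigma$. It says that the estimators never join two true groups, and that they only discard small correlations.

\begin{prop}\label{prop_finite}
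Let $\tau>0$ and $t:=\lfloor (n-p)/3\rfloor\geq1$, and let $m$ be an upper bound on the sizes of the groups of $B^*$. With probability at least $1-11p^2e^{-t\tau}$, both of the following hold.
\begin{enumerate}
\item[(i)] Every minimizer $B$ of $\Psi$ over $\mathcal P_p$ satisfies
$$
B\le B^*\quad\text{and}\quad\|C_B-C\|_{\max}\le(m+2)\sqrt\tau .
$$
\item[(ii)] For every $\lambda\ge\sqrt\tau$,
$$
B_\lambda\le B^*\quad\text{and}\quad\|C_{B_\lambda}-C\|_{\max}\le\lambda+2\sqrt\tau .
$$
\end{enumerate}
\end{prop}

Under Condition \ref{cond4}, a partition $B<B^*$ has to discard a large correlation. This gives the main theorem, which is Propositions 2 and 7 of \cite{BBCM}.

\begin{prop}\label{prop_main}
Assume Conditions \ref{cond1} to \ref{cond4} and let $\delta\in\,]1/2,1[$. Then each estimator $\widehat B$ among $\widehat B_{tot}$, $\widehat B_{\widehat C}$, $\widehat B_\lambda$ and $\widehat B_s$ satisfies
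$$
\PP\left(\widehat B=B^*\right)\longrightarrow1 .
$$
\end{prop}

\subsubsection{Convergence of the estimator of the covariance matrix}

Once a partition $\widehat B$ is chosen, $\Sigma$ is estimated by $S_{\widehat B}$. The first part of the next result is Proposition 9 of \cite{BBCM}. The second part, which does not need Condition \ref{cond4}, implies their Proposition 11.

\begin{prop}\label{prop_cov}
Assume Conditions \ref{cond1} to \ref{cond3}.
\begin{enumerate}
\item[(i)] If Condition \ref{cond4} holds, and $\delta$ and $\widehat B$ are as in Proposition \ref{prop_main}, then $\frac1p\|S_{\widehat B}-\Sigma\|_F^2$ and $\frac1p\|S_{B^*}-\Sigma\|_F^2$ are $O_p(1/n)$, and neither is $o_p(1/n)$.
\item[(ii)] If $\delta\in\,]0,1[$ and $\widehat B$ is $\widehat B_{tot}$ or $B_{n^{-\delta/2}}$, then $\frac1p\|S_{\widehat B}-\Sigma\|_F^2=O_p(n^{-\delta})$.
\end{enumerate}
\end{prop}

\subsubsection{Discussion about the assumptions}

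Proposition \ref{prop_finite} shows how much of each condition is used for the convergence of $\widehat B_{tot}$. Condition \ref{cond1} only serves to make $p^2e^{-t\tau}$ vanish, for which $(n-p)/(n^\delta\log n)\to+\infty$ is enough. Condition \ref{cond2} only serves to express Condition \ref{cond4} in terms of correlations. Bounded variances are enough for this, so $\Sigma$ may be arbitrarily close to singular. In Condition \ref{cond3}, $m$ may grow, provided that $m=o(n^{\delta/2-1/4})$.

\subsection{Convergence in fixed dimension}

In \cite[Proposition 13]{BBCM}, the case of fixed $p$ is treated by a separate argument, for $\delta\in\,]0,1/2[$. It also follows from Proposition \ref{prop_finite}, for a wider range of $\delta$.

\begin{prop}\label{prop_fixed}
If $p$ and $\Sigma$ are fixed and $\tau=n^{-\delta}$ with $\delta\in\,]0,1[$, then $\PP(\widehat B_{tot}=B^*)\longrightarrow1$.
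\end{prop}

\section{Application to the estimation of the Shapley effects}\label{section_shap}

\subsection{The Shapley effects}\label{section_def_shap}

For a positive definite matrix $\Gamma$, a vector $b$ of the same size and a set $u$ of indices, let $V_u(b,\Gamma):=\V(b^TZ\,|\,Z_u)$, where $Z\sim\mathcal N(0,\Gamma)$ and $Z_u:=(Z_i)_{i\in u}$. This conditional variance is deterministic and is a quadratic form in $b$. In dimension $p$, let
$$
\varphi_i(b,\Gamma):=\frac1p\sum_{u\subset[1:p]\setminus\{i\}}\binom{p-1}{|u|}^{-1}\left(V_u(b,\Gamma)-V_{u\cup\{i\}}(b,\Gamma)\right).
$$
The Shapley effects of $Y=\beta_0+\beta^TX$ are $\eta_i:=\varphi_i(\beta,\Sigma)/\beta^T\Sigma\beta$ \cite{owen,owenprieur}.

Equivalently, $\varphi_i$ is the mean of $V_u-V_{u\cup\{i\}}$ when $u$ is the set of predecessors of $i$ in a uniformly random ordering of $[1:p]$. So the $\varphi_i$ are non-negative, with sum $b^T\Gamma b$. If $\Gamma=\Gamma_B$, independence gives $V_u(b,\Gamma)=\sum_{A\in B}V_{u\cap A}(b_A,\Gamma_A)$. Hence, for $i\in A\in B$, $\varphi_i(b,\Gamma)$ is an average of the differences
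\begin{equation}\label{eq_groups}
V_v(b_A,\Gamma_A)-V_{v\cup\{i\}}(b_A,\Gamma_A),\qquad v\subset A\setminus\{i\},
\end{equation}
with the weights given by a uniformly random ordering of $A$. This is the reduction found in \cite{groups}.

\subsection{Estimation of the Shapley effects in high dimension}

Along with $X^{(l)}$, we now observe $\beta_0+\beta^TX^{(l)}+\varepsilon^{(l)}$. The errors $\varepsilon^{(l)}$ are i.i.d.\ $\mathcal N(0,\sigma_n^2)$ and independent of the inputs, and $(\sigma_n)$ is bounded. Let $\widehat\beta$ be the least squares estimator of $\beta$, fitted with an intercept. The estimator of \cite{BBCM}, computed group by group through \eqref{eq_groups}, is
$$
\widehat\eta_i:=\varphi_i(\widehat\beta,S_{\widehat B})\big/\widehat\beta^TS_{\widehat B}\widehat\beta .
$$
It is studied there under one more condition.

\begin{cond}\label{cond5}
All the $|\beta_j|$ lie in a fixed interval $[\beta_{\inf},\beta_{\sup}]\subset\,]0,+\infty[$.
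\end{cond}

\begin{prop}\label{prop_shap}
Assume Conditions \ref{cond1} to \ref{cond5}, and let $\delta$ and $\widehat B$ be as in Proposition \ref{prop_main}. Then
$$
\sum_{i=1}^p|\widehat\eta_i-\eta_i|=O_p\left(\frac1{\sqrt n}\right).
$$
Without Condition \ref{cond4}, and with $\delta$ and $\widehat B$ as in Proposition \ref{prop_cov}(ii), this sum is $O_p(n^{-\delta/2})$.
\end{prop}

This implies Propositions 17 and 18 of \cite{BBCM}. In the former, the rate is $o_p(\log(n)^\gamma/\sqrt n)$ for all $\gamma>1/2$. The logarithm disappears because we add up the errors of the groups instead of bounding the largest one.

\section{Conclusion}\label{section_conclu}

The recovery theorem of \cite{BBCM} follows from the identity \eqref{eq_merge} and from one moment of Wilks' statistic. The same argument covers high and fixed dimension, with an explicit probability of error, and leads to the rates for the covariance matrix and the Shapley effects. We have not revisited the complexity and Cram\'er--Rao results of \cite{BBCM}, nor the finer localization of the estimated partition in their Propositions 3 and 8. Our moment bound uses the Gaussian distribution in an essential way, and one may ask for an equally short argument for sub-Gaussian inputs.

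\begin{thebibliography}{99}

\bibitem{anderson}
{\sc Anderson, T.~W.} {\em An Introduction to Multivariate Statistical Analysis}, 3rd ed. Wiley, 2003.

\bibitem{BBCM}
{\sc Broto, B., Bachoc, F., Clouvel, L., and Martinez, J.-M.} Block-diagonal covariance estimation and application to the Shapley effects in sensitivity analysis. arXiv:1907.12780 (2019). Statements are numbered as in the version of February 2020.

\bibitem{groups}
{\sc Broto, B., Bachoc, F., Depecker, M., and Martinez, J.-M.} Sensitivity indices for independent groups of variables. {\em Math. Comput. Simulation 163} (2019), 19--31.

\bibitem{chickering}
{\sc Chickering, D.~M.} Optimal structure identification with greedy search. {\em J. Mach. Learn. Res. 3} (2002), 507--554.

\bibitem{devijver}
{\sc Devijver, E., and Gallopin, M.} Block-diagonal covariance selection for high-dimensional Gaussian graphical models. {\em J. Amer. Statist. Assoc. 113} (2018), 306--314.

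\bibitem{foygel}
{\sc Foygel, R., and Drton, M.} Extended Bayesian information criteria for Gaussian graphical models. In {\em Advances in Neural Information Processing Systems 23} (2010). arXiv:1011.6640.

\bibitem{marrelec}
{\sc Marrelec, G., Mess\'e, A., and Bellec, P.} A Bayesian alternative to mutual information for the hierarchical clustering of dependent random variables. arXiv:1501.05194 (2015).

\bibitem{owen}
{\sc Owen, A.~B.} Sobol' indices and Shapley value. {\em SIAM/ASA J. Uncertain. Quantif. 2} (2014), 245--251.

\bibitem{owenprieur}
{\sc Owen, A.~B., and Prieur, C.} On Shapley value for measuring importance of dependent inputs. {\em SIAM/ASA J. Uncertain. Quantif. 5} (2017), 986--1002.

\bibitem{porteous}
{\sc Porteous, B.~T.} Stochastic inequalities relating a class of log-likelihood ratio statistics to their asymptotic $\chi^2$ distribution. {\em Ann. Statist. 17} (1989), 1723--1734.

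\bibitem{silverstein}
{\sc Silverstein, J.~W.} The smallest eigenvalue of a large dimensional Wishart matrix. {\em Ann. Probab. 13} (1985), 1364--1368.

\bibitem{wilks}
{\sc Wilks, S.~S.} On the independence of $k$ sets of normally distributed statistical variables. {\em Econometrica 3} (1935), 309--326.

\end{thebibliography}

\section*{Appendix}

\textbf{Notation}

Let $x_i\in\R^{n-1}$ be the vector of coordinates of $(X_i^{(l)}-\overline X_i)_{l\le n}$ in a fixed orthonormal basis of the hyperplane $(1,\dots,1)^\perp$ of $\R^n$. The matrix with columns $x_1,\dots,x_p$ has independent $\mathcal N(0,\Sigma)$ rows, and $ns_{ij}=\langle x_i,x_j\rangle$. Since $p<n$, these columns are almost surely linearly independent. For $A\subset[1:p]$, let $E_A$ be the span of $(x_i)_{i\in A}$, and let $D(j\,|\,A)$ be the squared distance from $x_j$ to $E_A$.

Throughout, $I$ and $J$ are disjoint non-empty subsets of $[1:p]$. Enumerate $J$ as $j_1,j_2,\dots$ in any order, and let $J_k:=\{j_1,\dots,j_{k-1}\}$. By Gram--Schmidt, adding an index $j$ to a set $A$ multiplies the Gram determinant $\det(nS_A)$ by $D(j\,|\,A)$. Therefore
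\begin{equation}\label{eq_gram}
e^{G(I,J)}=\prod_{k=1}^{|J|}R_k,\qquad R_k:=\frac{D(j_k\,|\,J_k)}{D(j_k\,|\,I\cup J_k)}\ge1 .
\end{equation}
\bigskip

\textbf{Proof of Proposition \ref{prop_finite}}

We first read two bounds on $G$ from \eqref{eq_gram}.

\begin{lm}\label{lm_wilks}
Let $t\geq1$ be an integer such that $|I|+|J|\le n-3t$.
\begin{enumerate}
\item[(i)] For all $i\in I$ and $j\in J$, $G(I,J)\ge\widehat C_{ij}^2$.
\item[(ii)] If $\Sigma_{I,J}=0$, then $\E\left(e^{tG(I,J)}\right)\le e^{|I||J|}$.
\end{enumerate}
\end{lm}

\begin{proof}
(i) Choose $j_1=j$. Then
$$
G(I,J)\ge\log R_1\ge\log\frac{\|x_j\|^2}{D(j\,|\,\{i\})}=-\log\left(1-\widehat C_{ij}^2\right)\ge\widehat C_{ij}^2 .
$$

(ii) Condition on $(x_i)_{i\in I\cup J_k}$, which determines $R_1,\dots,R_{k-1}$. Since $X_I$ is independent of $X_J$, Gaussian regression writes $x_{j_k}$ as an element of $E_{J_k}$ plus $cz$, where $c>0$ is a constant and $z\sim\mathcal N(0,I_{n-1})$ is independent of the conditioning. Let $U$ and $W$ be the squared norms of the projections of $z$ on $E_{I\cup J_k}\cap E_{J_k}^\perp$ and on $E_{I\cup J_k}^\perp$, so that $R_k=(U+W)/W$. These two subspaces are orthogonal, of dimensions $|I|$ and $d:=n-|I|-k\ge3t$. So $U$ and $W$ are independent chi-squared variables, and $1/R_k$ has the $\mathrm{Beta}(d/2,|I|/2)$ distribution.

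This distribution does not depend on the conditioning, so the $R_k$ are independent. The moment of order $-t$ of this beta distribution is
$$
\E(R_k^t)=\prod_{l=1}^t\frac{d+|I|-2l}{d-2l}\le\left(1+\frac{|I|}{t}\right)^t\le e^{|I|},
$$
and it remains to multiply over $k$.
\end{proof}

We turn to Proposition \ref{prop_finite}.

\begin{proof}
Rescaling the variables changes neither $B^*$, $C$, $\widehat C$ nor the minimizers of $\Psi$, so we assume that $\Sigma=C$. We also assume that $\theta:=p^2e^{1-t\tau}\le1$, since otherwise there is nothing to prove.\medskip

\underline{Step 1: two uniform bounds.} We show that, with probability at least $1-4\theta\geq 1-11p^2e^{-t\tau}$,
\begin{align}
G(I,J)&<\tau|I||J| &&\text{whenever }\Sigma_{I,J}=0,\label{eq_null}\\
|C_{ij}|&\le|\widehat C_{ij}|+2\sqrt\tau &&\text{whenever }i\neq j.\label{eq_signal}
\end{align}
By Lemma \ref{lm_wilks}(ii) and Markov's inequality, a given pair $(I,J)$ violates \eqref{eq_null} with probability at most $(\theta/p^2)^{|I||J|}$. We sum over the sizes $k=|I|$ and $l=|J|$. As $k+l\le2kl$, \eqref{eq_null} fails with probability at most
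$$
\sum_{k,l\ge1}\frac{p^{k+l}}{k!\,l!}\left(\frac{\theta}{p^2}\right)^{kl}\le(e-1)^2\theta\le3\theta .
$$

For \eqref{eq_signal}, apply both parts of Lemma \ref{lm_wilks} to the two-dimensional Gaussian vector $(X_i,X_j-C_{ij}X_i)$, whose coordinates are independent. Their squared empirical correlation exceeds $\tau$ with probability at most $\theta/p^2$. Hence, with probability at least $1-\theta$, for all ordered pairs $i\neq j$,
$$
|\langle x_i,x_j-C_{ij}x_i\rangle|\le\sqrt\tau\,\|x_i\|\,\|x_j-C_{ij}x_i\| .
$$
As \eqref{eq_signal} is symmetric in $i$ and $j$, we may suppose that $\|x_j\|\le\|x_i\|$. The right-hand side is then at most $2\sqrt\tau\|x_i\|^2$, and
$$
|C_{ij}|\,\|x_i\|^2\le|\langle x_i,x_j\rangle|+2\sqrt\tau\|x_i\|^2\le\left(|\widehat C_{ij}|+2\sqrt\tau\right)\|x_i\|^2 .
$$
From now on, \eqref{eq_null} and \eqref{eq_signal} hold, and $B$ is a minimizer of $\Psi$.\medskip

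\underline{Step 2: splitting.} Suppose that a group $A\in B$ meets a group $A^*\in B^*$ without being contained in it. The sets $I:=A\cap A^*$ and $J:=A\setminus A^*$ satisfy $\Sigma_{I,J}=0$. By \eqref{eq_merge} and \eqref{eq_null}, splitting $A$ into $I$ and $J$ strictly decreases $\Psi$, which is impossible. So $B\le B^*$.\medskip

\underline{Step 3: merging.} Let $i$ and $j$ lie in different groups $I$ and $J$ of $B$, with $C_{ij}\ne0$. By Step 2, $I$ and $J$ are contained in the same group of $B^*$, so $|I|+|J|\le m$. Merging them does not decrease $\Psi$. Thus, by Lemma \ref{lm_wilks}(i) and \eqref{eq_merge},
$$
\widehat C_{ij}^2\le G(I,J)\le2\tau|I||J|\le m^2\tau .
$$
By \eqref{eq_signal}, $|C_{ij}|\le(m+2)\sqrt\tau$, which completes the proof of (i).\medskip

\underline{Step 4: thresholding.} If $i$ and $j$ lie in different groups of $B^*$, then $\widehat C_{ij}^2\le G(\{i\},\{j\})<\tau\le\lambda^2$. So $B_\lambda\le B^*$. If they lie in different groups of $B_\lambda$, then $|\widehat C_{ij}|\le\lambda$, and \eqref{eq_signal} completes the proof of (ii).
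\end{proof}
\bigskip

\textbf{Proof of Proposition \ref{prop_main}}

\begin{proof}
Since $t\tau\sim(1-y)n^{1-\delta}/3$, the event of Proposition \ref{prop_finite} has probability tending to one. We work on this event, with $n$ large. As $\sigma_{ii}\le\lambda_{\sup}$ and $\delta>1/2$, Condition \ref{cond4} gives, for all $B<B^*$,
$$
\|C_B-C\|_{\max}\ge an^{-1/4}/\lambda_{\sup}>(m+4)\sqrt\tau .
$$
So $B^*$ is the only minimizer of $\Psi$, and $B_\lambda=B^*$ for all $\lambda\in[\sqrt\tau,2\sqrt\tau]$. This settles the case of $\widehat B_{tot}$. The estimator $\widehat B_\lambda$ does not depend on $\delta$, and the choice $\delta=2/3$ settles its case.

For the other two estimators, we only have to check that $B^*$ is a candidate. The interval $[\sqrt\tau,2\sqrt\tau]\subset[0,1]$ is longer than $1/p$, so it contains some $l/p$, and $l\ge s$ by Condition \ref{cond3}. Thus $\widehat B_s=B^*$. Finally, as $p>m$, the partition $B_{\sqrt\tau}=B^*$ has several groups, so some of the $|\widehat C_{ij}|$ are at most $\sqrt\tau$. The largest of these values, used as a threshold, gives the same graph as $\sqrt\tau$. Thus $\widehat B_{\widehat C}=B^*$.
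\end{proof}
\bigskip

\textbf{Proof of Proposition \ref{prop_cov}}

\begin{proof}
The variable $ns_{ij}=\langle x_i,x_j\rangle$ is a sum of $n-1$ independent terms of mean $\sigma_{ij}$ and variance $\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2$. So
$$
\E\left((s_{ij}-\sigma_{ij})^2\right)=\frac{(n-1)(\sigma_{ii}\sigma_{jj}+\sigma_{ij}^2)+\sigma_{ij}^2}{n^2}\le\frac{2\lambda_{\sup}^2}{n}.
$$
At most $mp$ entries lie in the blocks of $B^*$. Hence $\frac1p\|S_{B^*}-\Sigma\|_F^2=O_p(1/n)$ and, for all $B\le B^*$,
$$
\frac1p\|S_B-\Sigma\|_F^2\le\frac1p\|S_{B^*}-\Sigma\|_F^2+m\lambda_{\sup}^2\|C_B-C\|_{\max}^2 .
$$
The upper bounds in (i) and (ii) now follow from Propositions \ref{prop_main} and \ref{prop_finite} respectively.

For the lower bound, let $\xi_i:=\sqrt n(s_{ii}/\sigma_{ii}-1)$ and $T:=\frac1p\sum_{i}\min(1,\xi_i^2)$. The diagonal entries alone give $\frac np\|S_B-\Sigma\|_F^2\ge\lambda_{\inf}^2T$ for every partition $B$. Each $\xi_i$ is distributed as $(\chi^2_{n-1}-n)/\sqrt n$, which converges in distribution to $\mathcal N(0,2)$. So $\E(T)$ has a positive limit. As $0\le T\le1$, $T$ does not tend to $0$ in probability.
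\end{proof}
\bigskip

\textbf{Proof of Proposition \ref{prop_fixed}}

\begin{proof}
The finitely many numbers $\|C_B-C\|_{\max}$, for $B<B^*$, are positive and fixed. Since $\tau\to0$ and $t\tau\to+\infty$, Proposition \ref{prop_finite}(i) gives the result.
\end{proof}
\bigskip

\textbf{Proof of Proposition \ref{prop_shap}}

\begin{lm}\label{lm_lip}
Let $\Gamma$ and $\Gamma'$ be positive definite, with the spectrum of $\Gamma$ in $[\lambda_{\inf},\lambda_{\sup}]$, and let $\|b\|,\|b'\|\le r$. Then, for all $u$,
$$
|V_u(b',\Gamma')-V_u(b,\Gamma)|\le\lambda_{\sup}\left(\frac{r^2}{\lambda_{\inf}}\|\Gamma'-\Gamma\|_F+2r\|b'-b\|\right).
$$
\end{lm}

\begin{proof}
A Gaussian conditional variance is the error of the best linear predictor:
$$
V_u(b,\Gamma)=\min\left\{w^T\Gamma w\;|\;w_j=b_j\text{ for all }j\notin u\right\}.
$$
In particular, the quadratic form $V_u(\cdot,\Gamma)$ lies between $0$ and $\lambda_{\sup}\|\cdot\|^2$, so that
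$$
|V_u(b',\Gamma)-V_u(b,\Gamma)|\le\lambda_{\sup}\|b'+b\|\,\|b'-b\|\le2r\lambda_{\sup}\|b'-b\| .
$$
Next, let $h:=\|\Gamma'-\Gamma\|_F/\lambda_{\inf}$. For all $w$,
$$
\max(1-h,0)\,w^T\Gamma w\le w^T\Gamma'w\le(1+h)\,w^T\Gamma w .
$$
Taking minima gives $|V_u(b',\Gamma')-V_u(b',\Gamma)|\le hV_u(b',\Gamma)\le h\lambda_{\sup}r^2$.
\end{proof}

We turn to Proposition \ref{prop_shap}.

\begin{proof}
Given the inputs, $\widehat\beta-\beta$ is centered with covariance matrix $\sigma_n^2(nS)^{-1}$. The mean of the inverse Wishart matrix $(nS)^{-1}$ is $\Sigma^{-1}/(n-p-2)$ when $n>p+2$ \cite[Section 7.7]{anderson}. So
$$
\E\left(\|\widehat\beta-\beta\|^2\right)\le\frac{\sigma_n^2\,p}{\lambda_{\inf}(n-p-2)}=O(1).
$$
Thus $r:=\sqrt m\,\beta_{\sup}+\|\widehat\beta-\beta\|$ is $O_p(1)$, and it bounds $\|\beta_A\|$ and $\|\widehat\beta_A\|$ for all $A\in B^*$.

Write $\varphi:=(\varphi_i(\beta,\Sigma))_{i\le p}$ and $\widehat\varphi:=(\varphi_i(\widehat\beta,S_{\widehat B}))_{i\le p}$. In both cases of the proposition, $\widehat B\le B^*$ with probability tending to one, by Propositions \ref{prop_finite} and \ref{prop_main}. On this event, \eqref{eq_groups} applies with the partition $B^*$ to both $\Sigma$ and $S_{\widehat B}$. By Lemma \ref{lm_lip} and the Cauchy--Schwarz inequality over the at most $p$ groups,
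\begin{align*}
\|\widehat\varphi-\varphi\|_1
&\le2m\sum_{A\in B^*}\max_{v\subset A}\left|V_v\big(\widehat\beta_A,(S_{\widehat B})_A\big)-V_v(\beta_A,\Sigma_A)\right|\\
&\le2m\lambda_{\sup}\sqrt p\left(\frac{r^2}{\lambda_{\inf}}\|S_{\widehat B}-\Sigma\|_F+2r\|\widehat\beta-\beta\|\right).
\end{align*}
Finally, $\eta=\varphi/\|\varphi\|_1$, $\widehat\eta=\widehat\varphi/\|\widehat\varphi\|_1$ and $\|\varphi\|_1=\beta^T\Sigma\beta\ge\lambda_{\inf}\beta_{\inf}^2\,p$. By the triangle inequality,
$$
\|\widehat\eta-\eta\|_1\le\frac{2\|\widehat\varphi-\varphi\|_1}{\|\varphi\|_1}=O_p(1)\,\frac{\|S_{\widehat B}-\Sigma\|_F+1}{\sqrt p}.
$$
Both rates follow from Proposition \ref{prop_cov} and Condition \ref{cond1}.
\end{proof}

\end{document}
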